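# Risk-averse mean field games: optimal lower bounds for end exploitability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well mean field games (MFGs) can describe the exploitability of risk-averse $N$-player games ($N$pGs). We work with finite spaces, horizon $T\ge3$, heterogeneous Markov policies that are uniformly continuous in the population, and a nested spectral risk measure whose spectrum has infimum $\underline c$ and supremum $\bar c<\infty$. Cheng and Jaimungal conjectured that the end exploitability of the mean field flow is at most the players' average, up to a vanishing error. We first show that this fails for every such risk measure other than the expectation, and that the best constant is exactly $(\bar c/\underline c)^{T-1}$. We then show that approximating the players' least asymptotic exploitability within any smaller factor is NP-hard. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time notion of mean field exploitability does better. Furthermore, all limits of $N$-player equilibria are mean field equilibria, in every game, if and only if the spectrum is positive on $(0,1)$. Otherwise, as for average value-at-risk, it is NP-hard to decide whether all approximate equilibria converge to the mean field equilibrium state flow, even when that flow is unique and known.

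## 1. Introduction

Mean field games (MFGs) were introduced in [HMC06, LL07] as tractable substitutes for $N$-player games ($N$pGs). For the substitution to be safe, the MFG should not overlook equilibria of large games. Results of this kind have been obtained by compactness [Fis17, Lac20], through the master equation [CDLL19], and through set values [IZ24]. The familiar counterexamples use policies that detect and punish a single deviator; see [DGG19] and [CJ23, Appendix A.1].

Risk aversion is commonly modeled by nesting one-step risk measures [Rus10, CZ14], and [BLP21] brought this criterion to MFGs. Under the related criterion of model uncertainty, [LZZZ26] proves convergence to stationary equilibria, which are required to be optimal from every state. The work closest to ours is that of Cheng and Jaimungal [CJ23], who allow heterogeneous players and distinguish two quantities. A player's *end exploitability* $\mathcal R^n$ is her gain from a best response, the usual measure of distance from Nash equilibrium. Her *total exploitability* $\mathfrak R^n$ is a weighted sum of one-step optimality gaps. From an $N$-player scenario they construct a mean field flow $\overline\Psi$, and they prove that its total exploitability is at most the players' average plus a vanishing error. In [CJ23, Remark 5.3] they conjecture the same for end exploitability,

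$$\overline{\mathcal R}(\overline\Psi)\le\frac1N\sum_{n=1}^N\mathcal R^n+o(1),\tag{1.1}$$

and leave open whether further assumptions are needed. Their estimates give (1.1) with an extra factor $\Lambda^{T-1}$. Here $T$ is the horizon and $\Lambda=\bar c/\underline c$ is the ratio of the largest to the smallest weight that the risk measure puts on an outcome. For average value-at-risk (AVaR), $\Lambda=\infty$.

Our goal is to show that this factor cannot be improved, either by sharper analysis or by another efficiently computable definition of mean field exploitability. Earlier lower bounds concern different questions. In the risk-neutral setting, [YGH24] shows that the finite-$N$ error can grow exponentially in the horizon and that *finding* a mean field equilibrium (MFE) is PPAD-hard. *Verifying* a flow is easy in that setting, since linear programming duality characterizes optimal flows [GHZ24]. Our bounds persist as $N\to\infty$, and they concern verification.

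Our main contributions are the following. They hold for finite games and bounded spectra. Limits are taken along policies with a common modulus of continuity in the population, as in [CJ23].

1. For every $T\ge3$, the best constant in (1.1) is exactly $\Lambda^{T-1}$ (Theorem 5.1). Among these risk measures, the conjecture is therefore true only for the expectation.

2. Let $\mathcal R_\infty(\Psi)$ be the least asymptotic average end exploitability with which a population can produce the flow $\Psi$. Total exploitability approximates $\mathcal R_\infty$ within the factor $\Lambda^{T-1}$. For each fixed $T\ge3$, achieving any smaller constant factor is NP-hard (Theorem 5.2).

3. The MFG captures all equilibrium limits, in every game, exactly when the spectrum is positive on $(0,1)$ (Theorems 6.1 and 6.2). Otherwise, for long horizons, exact Nash equilibria of a monotone game can send almost everyone to a state that no MFE visits. Already for $T=3$, deciding convergence to a unique equilibrium state flow is then NP-hard (Theorem 6.2). The set of equilibrium limits then has no polynomial-size linear or semidefinite description in general (Theorem 6.3).

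The rest of the paper is organized as follows. Section 2 explains the mechanism. Section 3 fixes the model, and Section 4 identifies $\mathcal R_\infty$. The main results are stated in Sections 5 and 6 and proved in Section 7. Appendix A contains the form of graph coloring hardness that we use.

## 2. Heuristics on the loss caused by averaging policies

### 2.1. Derivation

Let players evaluate each random step by the mean of its worse half, that is, by $\mathrm{AVaR}_{1/2}$. With probability $1/2$ a player starts at a state $e$, pays $1$, and chooses to move to $y$ or to $z$. Otherwise she starts at $o$ and is sent to $y$ or $z$ by a fair coin. At $y$ and at $z$ she may make a *mistake*, which costs $1$.

Her value at $o$ is at most $1$ and her value at $e$ is at least $1$, so only the latter counts. The policy "go to $y$, and err only at $z$" therefore attains the optimal score $1$, and so does its mirror image. Let half of the players use each. This is an exact Nash equilibrium. In the resulting flow, a quarter of the visitors to each of $y,z$ err. The representative player of the MFG errs with probability $1/4$ however she arrived, and scores $5/4$. This contradicts (1.1).

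Averaging has moved mistakes from a route with low weight to a route with high weight. For a general spectrum, we lengthen both routes to $T-1$ random steps, one running through the best tail and the other through the worst. Their weights are then close to $\underline c^{\,T-1}$ and $\bar c^{\,T-1}$.

Now replace $y,z$ by the vertices of a graph, and $e$ by its edges. A player can keep her mistakes off the heavy route only if she errs on an independent set. If the graph is $q$-colorable, $q$ types of players can share the vertices among them. If all independent sets are much smaller than a $1/q$ fraction, every population producing the same flow must put almost all of its mistakes on the heavy route.

### 2.2. Comments

Two known facts lie behind this argument. First, a mixture of policies has the same state-action marginals as a single Markov policy [DS66]. This preserves expected costs, but it need not preserve nested risk. Second, without strict monotonicity, an optimal policy may act suboptimally on favorable paths; see [SU16] and [CJ23, Remark 4.1]. The second fact alone does not contradict (1.1), because the representative player has the same freedom.

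In [CJ23, Appendix A.2], heterogeneous players defeat the approximation through a cost that penalizes randomization, in violation of the convexity assumption made there. Our operators are linear in the randomization. Lack of memory is also a known source of NP-hard optimization problems [KM92]. In our instances the optimization problem is solved by backward induction, and the hardness comes from matching the flow.

## 3. Setup and preliminaries

### 3.1. Spectral risk measures

Fix a bounded, non-decreasing, left-continuous *spectrum* $\phi:(0,1)\to[0,\infty)$ with integral $1$. The associated risk measure [Ace02] is

$$\rho(X)=\int_0^1\phi(u)F_X^{-1}(u)\,du.$$

We write $\rho_\mu(v)$ for the risk of $v(Y)$ when $Y\sim\mu$. Put

$$\underline c=\phi(0+),\qquad \bar c=\phi(1-),\qquad \Lambda=\bar c/\underline c\in[1,\infty].$$

Let $\eta\in[0,1)$ be the length of the interval $\{\phi=0\}$, and let $\kappa=1-\eta$. Note that $\Lambda=1$ only for the expectation. $\mathrm{AVaR}_\kappa$ has spectrum $\kappa^{-1}\mathbf 1_{(1-\kappa,1)}$. The concrete risk measures of [CJ23, Appendix A.3] are finite mixtures of AVaRs, and hence are covered.

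An event $A$ is *upper* for $X$ if every value of $X$ on $A$ is at least every value of $X$ off $A$, up to null sets. It is *lower* if its complement is upper.

**Lemma 3.1.** *Let $X\ge Y$ take finitely many values, and let $p\in(0,1)$.*

*(a) $\underline c\,\mathbb E[X-Y]\le\rho(X)-\rho(Y)\le\bar c\,\mathbb E[X-Y]$. If $\eta=0$ and $\rho(X)=\rho(Y)$, then $X=Y$ a.s.*

*(b) If $A$ is upper for both $X$ and $Y$ and $\mathbb P(A)\le p$, then $\rho(X)-\rho(Y)\ge\phi(1-p)\,\mathbb E[(X-Y)\mathbf 1_A]$.*

*(c) If $B$ is lower for both, $\mathbb P(B)\le p$, and $X=Y$ off $B$, then $\rho(X)-\rho(Y)\le\phi(p)\,\mathbb E[X-Y]$.*

### 3.2. The $N$pG

A *game* consists of finite spaces $\mathbb X$ and $\mathbb A$, a horizon $T$, an initial law $\mathring\xi$, kernels $P_t(x,\xi,a)$ and costs $C_t(x,\xi,a)$ for $t\le T-1$, and a terminal cost $V(x,\xi)$. All are continuous in $\xi\in\mathcal P(\mathbb X)$. The game is *non-interacting* if none depends on $\xi$. We use the $\ell^1$ norm on measures and write $\overline\delta_{\mathbf x}$ for the empirical measure of $\mathbf x\in\mathbb X^N$.

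A *scenario* $\mathfrak P$ gives each player $n$ a Markov policy $\mathfrak p^n_t:\mathbb X^N\to\mathcal P(\mathbb A)$. Initial states are i.i.d. with law $\mathring\xi$, and actions and transitions are conditionally independent across players. The value functions of player $n$ are $u_T(\mathbf x)=V(x^n,\overline\delta_{\mathbf x})$ and

$$u_t(\mathbf x)=\sum_{\mathbf a\in\mathbb A^N}\prod_{j}\mathfrak p^j_t(a^j|\mathbf x)\Big[C_t(x^n,\overline\delta_{\mathbf x},a^n)+\rho_{\bigotimes_jP_t(x^j,\overline\delta_{\mathbf x},a^j)}(u_{t+1})\Big].\tag{3.1}$$

Her score is $\rho_{\mathring\xi^{\otimes N}}(u_1)$. Her end exploitability $\mathcal R^n(\mathfrak P)$ is her score minus the least score she can obtain by changing her policy. The least score is given by backward induction. A *Nash equilibrium* has $\mathcal R^n=0$ for all $n$. A policy is *oblivious* if it depends only on time and the player's own state.

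These are the score operators of [CJ23, Appendix A.3], with a general spectrum and time-dependent costs.

### 3.3. Mean field flows

A *flow* is a sequence $\Psi=(\psi_1,\dots,\psi_{T-1})$ in $\mathcal P(\mathbb X\times\mathbb A)$ whose state marginals satisfy

$$\xi_1=\mathring\xi,\qquad\xi_{t+1}=\sum_{x,a}\psi_t(x,a)P_t(x,\xi_t,a).$$

The last of these equations defines $\xi_T$. We call $(\xi_1,\dots,\xi_T)$ the *state flow*.

Fixing $\Psi$ gives a *frozen* control problem. An oblivious policy $\pi$ has values $v^\pi_T=V(\cdot,\xi_T)$ and

$$v^\pi_t(x)=\sum_a\pi_t(a|x)\big[C_t(x,\xi_t,a)+\rho_{P_t(x,\xi_t,a)}(v^\pi_{t+1})\big].$$

Replacing the average over $a$ by a minimum defines the optimal values $v^*_t$. The *regret* of $\pi$ is

$$r_\Psi(\pi)=\rho_{\mathring\xi}(v_1^\pi)-\rho_{\mathring\xi}(v_1^*).$$

Let $M_\Psi(\pi)=(\mu^\pi_1,\dots,\mu^\pi_{T-1})$ be its state-action laws in the frozen problem. The *induced policy* $\pi^\Psi_t(a|x)=\psi_t(x,a)/\xi_t(x)$ satisfies $M_\Psi(\pi^\Psi)=\Psi$. Its definition where $\xi_t(x)=0$ is immaterial.

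In a non-interacting game we drop the subscript $\Psi$. If the players of such a game use oblivious policies $\pi^1,\dots,\pi^N$, then by induction in (3.1) each player's values and optimal values depend only on her own state. Hence

$$\mathcal R^n=r(\pi^n)\quad\text{for every }N.\tag{3.2}$$

The flow that [CJ23] associates with this scenario is $\overline\Psi=\frac1N\sum_nM(\pi^n)$.

## 4. Exploitabilities in the large-population limit

Define the one-step gaps

$$D_t(x,a)=C_t(x,\xi_t,a)+\rho_{P_t(x,\xi_t,a)}(v^*_{t+1})-v^*_t(x)\ge0.$$

The mean field end and total exploitabilities of [CJ23] are

$$\overline{\mathcal R}(\Psi)=r_\Psi(\pi^\Psi),\qquad\overline{\mathfrak R}(\Psi)=\sum_{t=1}^{T-1}\bar c^{\,t}\langle\psi_t,D_t\rangle.$$

An MFE is a flow with $\overline{\mathcal R}(\Psi)=0$.

Consider scenarios $\mathfrak P^N$ indexed by an infinite set of integers $N$. The sequence is *admissible* if all policies have the form $\mathfrak p_t^{N,n}(\cdot\,|x^n,\overline\delta_{\mathbf x})$ and share one modulus of continuity in the second argument. This is the class of [CJ23, Assumption 3.10], and it contains all sequences of oblivious scenarios. The sequence *converges to* $\Psi$ if the empirical state-action measures converge in probability to the $\psi_t$, and the terminal empirical measure to $\xi_T$. Define

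$$\mathcal R_\infty(\Psi)=\inf\ \liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathcal R^n(\mathfrak P^N),\tag{4.1}$$

where the infimum runs over admissible sequences converging to $\Psi$.

**Proposition 4.1.** *Every admissible sequence has a convergent subsequence. For every flow $\Psi$, the infimum in (4.1) is attained by oblivious scenarios, and*

$$\mathcal R_\infty(\Psi)=\min\Big\{\sum_i\theta_i\,r_\Psi(\pi^i):\ \sum_i\theta_iM_\Psi(\pi^i)=\Psi\Big\}.\tag{4.2}$$

*The minimum runs over finite families of oblivious policies $\pi^i$ and positive weights $\theta_i$ with sum $1$.*

We call $\Psi$ an *equilibrium limit* if $\mathcal R_\infty(\Psi)=0$. These flows are exactly the limits of admissible sequences whose average end exploitability tends to zero.

The next statement is the limiting form of [CJ23, Propositions 4.2 and 4.5, Theorem 5.1]. We include its short proof for completeness.

**Proposition 4.2.** *Every flow satisfies*

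$$\Lambda^{-(T-1)}\,\overline{\mathfrak R}(\Psi)\le\mathcal R_\infty(\Psi)\le\overline{\mathcal R}(\Psi)\le\overline{\mathfrak R}(\Psi).$$

## 5. Limits on the approximation capability of mean field games

Our first theorem shows that the inequality $\overline{\mathcal R}\le\Lambda^{T-1}\mathcal R_\infty$ has the optimal constant, and that no finite constant exists when $\underline c=0$. The proofs for this section are in Section 7.5.

**Theorem 5.1.** *Let $T\ge3$ and $0<K<\Lambda^{T-1}$. There are a non-interacting game with six states, two actions and costs in $\{0,1\}$, a flow $\Psi$, and a number $g>0$ with the following property. For every even $N$, some scenario of deterministic oblivious policies has $\overline\Psi=\Psi$ and*

$$\overline{\mathcal R}(\overline\Psi)\ge K\max_n\mathcal R^n+g.$$

*In particular, (1.1) is false unless $\rho$ is the expectation.*

The condition $T\ge3$ is needed. For $T=2$, both $M_\Psi(\pi)$ and $v_1^\pi$ are affine in $\pi$, so (4.2) and the convexity of $\rho$ give $\mathcal R_\infty=\overline{\mathcal R}$.

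One could hope to repair the conjecture by replacing $\overline{\mathcal R}$ with a better function of the flow. The next theorem limits every efficient repair.

**Theorem 5.2.** *Fix $\rho$, $T\ge3$ and $1\le K<\Lambda^{T-1}$. Given a non-interacting game with two actions, costs in $\{0,1\}$ and rational probabilities, a rational flow $\Psi$, and a rational $b>0$, it is NP-hard to distinguish*

$$\mathcal R_\infty(\Psi)\le b\qquad\text{from}\qquad\mathcal R_\infty(\Psi)>Kb.$$

To interpret this, let $F$ be any proposed mean field exploitability with two properties, modeled on [CJ23, Theorems 5.1 and 5.4]:

- Along every admissible sequence converging to $\Psi$, the lower limit of the average end exploitability is at least $F(\Psi)/K$.
- Along some such sequence, it is at most $F(\Psi)$.

Then $\mathcal R_\infty\le F\le K\mathcal R_\infty$, so the test $F\le Kb$ solves the problem in Theorem 5.2. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time $F$ must have $K\ge\Lambda^{T-1}$. When $\Lambda<\infty$, total exploitability attains this value by Proposition 4.2. It is computable in polynomial time on these instances when $\rho$ is a finite mixture of AVaRs with rational parameters. In this sense, the total exploitability of [CJ23] is an optimal tractable substitute for end exploitability.

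## 6. Equilibria missed by mean field games

We turn to flows of zero exploitability. By Proposition 4.2, every MFE is an equilibrium limit, and the converse holds when $\underline c>0$. The exact condition for the converse is slightly weaker. The proofs for this section are in Sections 7.6 and 7.7.

**Theorem 6.1.** *(a) If $\eta=0$, then in every game every equilibrium limit is an MFE.*

*(b) Let $\eta>0$, $T\ge4$ and $k\ge2$. There is a game with $2k+4$ states, $k$ actions, population-independent transitions, Lasry–Lions monotone costs and a state $\mathsf 1$ such that:*

- *MFEs exist and all have the same state flow;*
- *every flow satisfies $\xi_T(\mathsf 1)\le(k/\kappa)\,\overline{\mathcal R}(\Psi)$;*
- *for every $N$, there is a Nash equilibrium in deterministic oblivious policies under which the players end at $\mathsf 1$ independently, each with probability $(1-1/k)(1-\kappa^{T-3})$.*

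The last probability approaches $1$ as $k$ and $T$ grow. These Nash equilibria are far from every flow of small end exploitability, so no other construction of $\overline\Psi$ can capture them. They have positive total exploitability, and thus do not contradict [CJ23, Theorem 5.1].

When $\eta=0$, uniqueness of the MFE state flow forces convergence to it along every admissible sequence with vanishing average end exploitability. This follows from Proposition 4.1 and part (a). When $\eta>0$, no efficiently checkable condition characterizes such convergence, unless $\mathrm P=\mathrm{NP}$.

**Theorem 6.2.** *Let $\eta>0$ and $T=3$. There is a constant $c>0$, depending only on $\rho$, for which the following problem is NP-hard. The input is a game with two actions, rational population-independent transitions, and rational piecewise linear $(2/c)$-Lipschitz costs in $[0,1]$. It is promised that MFEs exist and share one state flow $\Xi^*$, which is also given. The task is to distinguish between:*

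*(i) every equilibrium limit has state flow $\Xi^*$;*

*(ii) some equilibrium limit gives terminal mass $c$ to a state that $\Xi^*$ never visits.*

Our last result needs no complexity assumption. In a non-interacting game the equilibrium limits form a convex set, by (4.2). If $\eta=0$, the proof of Theorem 6.1(a) shows that this set consists of the flows with $\psi_t(x,a)=0$ whenever $D_t(x,a)>0$, which is a small linear system. Recall that a *semidefinite lift of size $s$* represents a set as a linear image of an affine section of the cone of $s\times s$ positive semidefinite matrices. Linear programs with auxiliary variables are a special case.

**Theorem 6.3.** *Let $\eta>0$ and $T\ge3$. For all large $d$, there is a non-interacting game with two actions and at most $d$ states for which every semidefinite lift of the set of equilibrium limits has size $2^{\Omega(d^{1/26})}$.*

## 7. Proofs

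Sections 7.1–7.3 prove the preliminary statements. Section 7.4 contains the main construction, from which the lower bounds are then derived.

### 7.1. Proof of Lemma 3.1

Let $g=F_X^{-1}-F_Y^{-1}\ge0$. Then $\int_0^1g=\mathbb E[X-Y]$ and $\int_0^1\phi g=\rho(X)-\rho(Y)$, which gives (a). If $A$ is upper for both variables, then

$$\int_{1-\mathbb P(A)}^1g=\mathbb E[(X-Y)\mathbf 1_A],$$

which gives (b). In (c), this identity with $A=B^c$ shows that $g=0$ almost everywhere on $(\mathbb P(B),1)$. On the remaining interval, $\phi\le\phi(p)$. ∎

For arbitrary finitely valued $X,Y$, applying (a) to $X\vee Y$ gives

$$\rho(X)-\rho(Y)\le\bar c\,\mathbb E(X-Y)_+.\tag{7.1}$$

By coupling, $\mu\mapsto\rho_\mu(v)$ is therefore Lipschitz, uniformly over $v$ in a bounded set.

### 7.2. Freezing the population

The following lemma is a finite-space version of the estimates in [CJ23, Sections 7.1 and 7.2].

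**Lemma 7.1.** *Let $(\mathfrak P^N)$ be admissible, let $\Psi$ be a flow, and put $\pi^{N,n}_t(\cdot|x)=\mathfrak p^{N,n}_t(\cdot|x,\xi_t)$. The sequence converges to $\Psi$ if and only if*

$$\frac1N\sum_nM_\Psi(\pi^{N,n})\to\Psi.\tag{7.2}$$

*In that case, $\max_n|\mathcal R^n(\mathfrak P^N)-r_\Psi(\pi^{N,n})|\to0$.*

*Proof.* Below, $\omega$ is a concave modulus of continuity depending only on the game, on $\rho$, and on the common modulus of the policies.

Let one player $i$ use an arbitrary Markov policy, possibly her own. Write $(\mathbf X_t,\mathbf A_t)$ for the resulting process and put $d_t=\mathbb E\|\overline\delta_{\mathbf X_t}-\xi_t\|$. Generate each draw by inverse transform sampling from an independent uniform variable. Use the same variables to generate chains $(Y^n_t,B^n_t)$ that follow $\pi^{N,n}$ in the frozen problem. These chains are independent, and $Y^n_1=X^n_1$.

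Let $n\ne i$ and suppose that the two paths of player $n$ agree up to her state at time $t$. The conditional probability that her next action or state differs is at most $\omega(\|\overline\delta_{\mathbf X_t}-\xi_t\|)$. Let $L_t$ be the empirical measure of the triples $(X^n_t,A^n_t,X^n_{t+1})$, and let $\bar L_t$ be the average law of the triples $(Y^n_t,B^n_t,Y^n_{t+1})$. Jensen's inequality and a variance bound give

$$\mathbb E\|L_t-\bar L_t\|\le2\sum_{s\le t}\omega(d_s)+O(N^{-1/2}).\tag{7.3}$$

If the sequence converges to $\Psi$, then $d_s\to0$ when nobody deviates, and (7.3) gives (7.2). Conversely, assume (7.2). Since $d_1=O(N^{-1/2})$, induction in (7.3) gives $d_t\to0$ for all $t$, uniformly in $i$ and in her policy. In particular, by (7.3) again, the sequence converges to $\Psi$.

Now let $u_t$ be the value functions of player $i$. Suppose first that she uses her own policy or an oblivious one, and let $\pi$ be its frozen version. Put $\varepsilon_t(\mathbf x)=|u_t(\mathbf x)-v^\pi_t(x^i)|$. In (3.1), replace $u_{t+1}$ by $v^\pi_{t+1}$ using (7.1), and then replace $\overline\delta_{\mathbf x}$ by $\xi_t$. This gives

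$$\varepsilon_t(\mathbf x)\le\omega(\|\overline\delta_{\mathbf x}-\xi_t\|)+\bar c\,\mathbb E[\varepsilon_{t+1}(\mathbf X_{t+1})\mid\mathbf X_t=\mathbf x],$$

with the last term absent at $t=T$. Her score is therefore within $\sum_{t\le T}\bar c^{\,t}\omega(d_t)$ of $\rho_{\mathring\xi}(v^\pi_1)$.

For an arbitrary policy, the same recursion holds with $\varepsilon_t(\mathbf x)=(v^*_t(x^i)-u_t(\mathbf x))_+$, because $v^*_t$ is a minimum over actions. Thus no policy scores below $\rho_{\mathring\xi}(v_1^*)-o(1)$. A frozen optimal policy scores $\rho_{\mathring\xi}(v_1^*)+o(1)$. All errors are uniform in $i$, which proves the last claim. ∎

### 7.3. Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Given an admissible sequence, construct a flow inductively, starting from $\xi_1=\mathring\xi$. Once $\xi_1,\dots,\xi_t$ are known, the frozen laws $\mu_t^{\pi^{N,n}}$ are defined. Pass to a subsequence along which their average over $n$ converges, and call the limit $\psi_t$. Its state marginal is $\xi_t$, and the flow equation defines $\xi_{t+1}$. The final subsequence satisfies (7.2), so it converges.

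Now fix a flow $\Psi$. The pairs $(M_\Psi(\pi),r_\Psi(\pi))$ form a compact set in finite dimension, so their convex hull is compact. The minimum in (4.2) is thus attained, the constraint being satisfied by $\pi^\Psi$ alone. By Lemma 7.1 and compactness of the hull, every lower limit in (4.1) is at least this minimum. For the converse, assign the minimizing policy $\pi^i$ to $\theta_iN+O(1)$ players and apply Lemma 7.1. ∎

*Proof of Proposition 4.2.* For an oblivious $\pi$, put $\Delta_t=v^\pi_t-v^*_t\ge0$. Then $\Delta_T=0$ and

$$\Delta_t(x)=\sum_a\pi_t(a|x)\big[D_t(x,a)+\rho_{P_t(x,\xi_t,a)}(v^\pi_{t+1})-\rho_{P_t(x,\xi_t,a)}(v^*_{t+1})\big].\tag{7.4}$$

Repeated use of Lemma 3.1(a) gives

$$\sum_t\underline c^{\,t}\langle\mu^\pi_t,D_t\rangle\le r_\Psi(\pi)\le\sum_t\bar c^{\,t}\langle\mu^\pi_t,D_t\rangle.$$

Averaging the left inequality over a minimizer of (4.2) gives the first claim. The other two follow by taking $\pi=\pi^\Psi$. ∎

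### 7.4. The graph game

Let $G=(W,E)$ be a graph with at least one edge, and let $\alpha(G)$ be its independence number. Fix $p\in(0,1/2)$ and $\gamma\in(0,1]$, and put $m=T-1\ge2$. The non-interacting game $\Gamma(G,p,\gamma)$ has states $E\cup W\cup\{o,\mathsf 0,\mathsf 1\}$ and actions $\{0,1\}$.

- The initial law gives mass $p/|E|$ to each edge, $\gamma p$ to $o$, and the rest to $\mathsf 1$.
- At times $t\le T-3$, a player at an edge or at $o$ stays there with probability $p$. Otherwise she moves to $\mathsf 0$ from an edge, and to $\mathsf 1$ from $o$.
- At time $T-2$, the action at an edge selects one of its endpoints. The player moves there with probability $p$, and otherwise to $\mathsf 0$. From $o$ she moves to a uniform vertex with probability $p$, and otherwise to $\mathsf 1$.
- At time $T-1$, action $0$ at a vertex leads to $\mathsf 0$. Action $1$, the *mistake*, leads to $\mathsf 1$.
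- Being at an edge at time $1$ costs $1$, and ending at $\mathsf 1$ costs $1$.

Here and in the later games, unspecified costs are zero and unspecified transitions leave the state unchanged. The policies we construct use action $0$ wherever the action has no effect.

For an oblivious $\pi$, let $\sigma_e(y)$ be the probability of selecting $y$ at the edge $e$, and let $w_y$ be the probability of a mistake at $y$. Put

$$s(\pi)=\frac1{|E|}\sum_{e\in E}\sum_{y\in e}\sigma_e(y)w_y,\qquad\bar w(\pi)=\frac1{|W|}\sum_{y\in W}w_y.$$

The mass of mistakes at $y$ is

$$\mu^\pi_{T-1}(y,1)=p^m\Big(\frac1{|E|}\sum_{e\ni y}\sigma_e(y)+\frac\gamma{|W|}\Big)w_y.\tag{7.5}$$

The total mass of mistakes is thus $p^m(s(\pi)+\gamma\bar w(\pi))$.

**Lemma 7.2.** *Every oblivious policy in $\Gamma(G,p,\gamma)$ satisfies:*

*(a) $r(\pi)\ge(p\,\phi(1-p))^m\,s(\pi)$;*

*(b) if $s(\pi)=0$, then $r(\pi)\le(p\,\phi(p))^m\,\gamma\,\bar w(\pi)$;*

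*(c) $|W|\,\bar w(\pi)\le\alpha(G)+|E|\,s(\pi)$.*

*Proof.* At times $t\ge2$ all values lie in $[0,1]$. The states $\mathsf 0$ and $\mathsf 1$ always have values $0$ and $1$. Every vertex has optimal value $0$, so $\Delta_{T-1}(y)=w_y$ and $D_t=0$ for $t\le T-2$.

(a) In a step from an edge, the event of not moving to $\mathsf 0$ has probability $p$ and is upper for both $v^\pi_{t+1}$ and $v^*_{t+1}$. By (7.4) and Lemma 3.1(b),

$$\Delta_{T-2}(e)\ge p\,\phi(1-p)\sum_{y\in e}\sigma_e(y)w_y,\qquad\Delta_t(e)\ge p\,\phi(1-p)\,\Delta_{t+1}(e)\quad(t\le T-3).$$

At time $1$, edges have value at least $1$, while $o$ and $\mathsf 1$ have value at most $1$. So $E$ is an upper event under $\mathring\xi$, and

$$r(\pi)\ge\phi(1-p)\frac p{|E|}\sum_e\Delta_1(e).$$

Combining these $m$ steps gives (a).

(b) If $s(\pi)=0$, no vertex selected at an edge has $w_y>0$. Hence $\Delta_t(e)=0$ for all edges and all $t\le T-2$. In a step from $o$, the event of not moving to $\mathsf 1$ is lower and has probability $p$. Lemma 3.1(c) gives

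$$\Delta_{T-2}(o)\le p\,\phi(p)\,\bar w(\pi),\qquad\Delta_t(o)\le p\,\phi(p)\,\Delta_{t+1}(o)\quad(t\le T-3).$$

Under $\mathring\xi$, the event $\{o\}$ is lower and has probability $\gamma p\le p$, and $\Delta_1$ vanishes off it. Thus $r(\pi)\le\phi(p)\,\gamma p\,\Delta_1(o)$, which gives (b).

(c) Deleting one endpoint of each edge inside a set $S\subseteq W$ leaves an independent set. So $|S|\le\alpha(G)+|\{e:e\subseteq S\}|$. Apply this to $S=\{y:w_y>\tau\}$ and integrate over $\tau\in(0,1)$:

$$\sum_yw_y\le\alpha(G)+\sum_e\min_{y\in e}w_y\le\alpha(G)+|E|\,s(\pi).\qquad∎$$

For an independent set $S$, define the policy $\pi^S$ as follows. It errs exactly on $S$. At an edge meeting $S$ it selects the endpoint outside $S$, and at other edges it selects uniformly. Then $s(\pi^S)=0$.

For an integer $q\ge2$, let $\Psi_q$ be the flow generated by the policy

$$\sigma_e(y)=\frac12,\qquad w_y=\frac{\gamma/(q|W|)}{\deg(y)/(2|E|)+\gamma/|W|}.\tag{7.6}$$

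By (7.5), $\Psi_q$ has mistake mass $p^m\gamma/(q|W|)$ at each vertex. Its definition does not refer to any coloring.

**Lemma 7.3.** *If $W$ is partitioned into independent sets $S_1,\dots,S_q$, then $\Psi_q=\frac1q\sum_iM(\pi^{S_i})$.*

*Proof.* At an edge $\{y,z\}$, the policy of the class of $y$ selects $z$, the policy of the class of $z$ selects $y$, and the others select uniformly. The average is uniform. The two flows therefore agree up to and including the state law at time $T-1$. Exactly one of the policies errs at a given vertex $y$, and it reaches $y$ only through $o$. By (7.5), the average mistake mass at $y$ is $p^m\gamma/(q|W|)$, as required. ∎

### 7.5. Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Let $G$ be a single edge $\{y,z\}$, so that there are six states, and let $\Psi=\Psi_2$. Give $\pi^{\{y\}}$ to half of the players and $\pi^{\{z\}}$ to the rest. By Lemma 7.3, $\overline\Psi=\Psi$. By (3.2) and Lemma 7.2(b),

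$$\mathcal R^n\le(p\,\phi(p))^m\,\frac\gamma2.$$

The induced policy is (7.6), with $w_y=w_z=\gamma/(2+2\gamma)$. By Lemma 7.2(a),

$$\overline{\mathcal R}(\Psi)\ge(p\,\phi(1-p))^m\,\frac\gamma{2(1+\gamma)}.$$

Since $K\underline c^{\,m}<\bar c^{\,m}$, we can choose $p$ and $\gamma$ so small that $K\phi(p)^m<\phi(1-p)^m/(1+\gamma)$. Neither bound depends on $N$, and the theorem follows. ∎

*Proof of Theorem 5.2.* Choose rational $p,\delta\in(0,1/2)$ and a rational $b_0>\phi(p)^m$ such that

$$Kb_0<\frac{1-\delta}{1+\delta}\,\phi(1-p)^m.$$

Let $q$ be the integer given by Lemma A.1 for this $\delta$. These constants depend only on $\rho$, $T$ and $K$.

Given a graph $G$ without isolated vertices, put $\gamma=\delta|W|/|E|$. Then $\gamma\le2\delta<1$. In polynomial time, we output the game $\Gamma(G,p,\gamma)$, the flow $\Psi_q$, and $b=b_0\,p^m\gamma/q$.

Suppose that $G$ is $q$-colorable, with classes $S_i$. By (4.2), Lemma 7.3 and Lemma 7.2(b),

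$$\mathcal R_\infty(\Psi_q)\le\frac1q\sum_i(p\,\phi(p))^m\,\gamma\,\frac{|S_i|}{|W|}\le b.$$

Suppose instead that $\alpha(G)\le\delta|W|/q$. By Lemma 7.2(c), every oblivious policy satisfies

$$\gamma\,\bar w(\pi)\le\frac{\delta\gamma}q+\delta\,s(\pi).$$

Let $\Psi_q=\sum_i\theta_iM(\pi^i)$ attain the minimum in (4.2). Comparing the total masses of mistakes gives

$$\frac\gamma q=\sum_i\theta_i\big(s(\pi^i)+\gamma\,\bar w(\pi^i)\big)\le\frac{\delta\gamma}q+(1+\delta)\sum_i\theta_i\,s(\pi^i).$$

By Lemma 7.2(a),

$$\mathcal R_\infty(\Psi_q)\ge(p\,\phi(1-p))^m\,\frac{1-\delta}{1+\delta}\,\frac\gamma q>Kb.$$

Lemma A.1 completes the proof. ∎

### 7.6. Proof of Theorem 6.1

*(a)* Let $r_\Psi(\pi)=0$. Since $\eta=0$, Lemma 3.1(a) gives $\Delta_1=0$ on the support of $\mathring\xi$. Suppose that $\Delta_t=0$ at all states reached by $\pi$ at time $t$. Then (7.4) and Lemma 3.1(a) show that $D_t=0$ on the support of $\mu_t^\pi$, and that $\Delta_{t+1}=0$ at all states reached at time $t+1$. Hence $\langle\mu^\pi_t,D_t\rangle=0$ for all $t$.

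By (4.2), an equilibrium limit is a mixture of the laws of such policies. So $\overline{\mathfrak R}(\Psi)=0$, and $\overline{\mathcal R}(\Psi)=0$ by Proposition 4.2.

*(b)* The actions are $j=0,\dots,k-1$. The states are a common starting state, $o$, $\mathsf 0$, $\mathsf 1$, and $e_j,y_j$ for each $j$.

- At time $1$, action $j$ leads to $e_j$ with probability $\kappa$, and to $o$ with probability $\eta$.
- At times $2\le t\le T-3$, a player at $e_j$ stays with probability $\kappa$, and otherwise moves to $o$.
- At time $T-2$, she moves from $e_j$ to $y_j$, and from $o$ to a uniformly chosen $y_i$.
- At time $T-1$, action $1$ at $y_j$ is a mistake and leads to $\mathsf 1$. The other actions lead to $\mathsf 0$.
- Being at $e_j$ costs $\xi(e_j)$ at time $2$, and an additional $1$ at time $T-2$. Ending at $\mathsf 1$ costs $1$.

The only coupling is the congestion cost. It is monotone, because its Lasry–Lions form is $\sum_j(\xi(e_j)-\xi'(e_j))^2\ge0$.

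*The MFG.* Let the induced policy of a flow choose $j$ with probability $\sigma_j$ and err at $y_j$ with probability $w_j$. The value at $o$ always lies in $[0,1]$. The risk measure ignores a lower event of probability $\eta$, so by backward induction $v_2(e_j)=1+w_j+\kappa\sigma_j$. The score is the $\sigma$-average of these numbers, and the optimal score is $1+\kappa\min_j\sigma_j$. Put $d=1/k-\min_j\sigma_j\ge0$. Since $\sum_j\sigma_j^2\ge1/k$,

$$\overline{\mathcal R}(\Psi)=\sum_j\sigma_jw_j+\kappa\Big(\sum_j\sigma_j^2-\min_j\sigma_j\Big)\ge\sum_j\sigma_jw_j+\kappa d.$$

Thus $\Psi$ is an MFE exactly when $\sigma$ is uniform and $w=0$, which determines the state flow. Using $1/k\le\sigma_j+d$, we also obtain

$$\xi_T(\mathsf 1)=\kappa^{T-3}\sum_j\sigma_jw_j+\frac{1-\kappa^{T-3}}k\sum_jw_j\le\sum_j\sigma_jw_j+kd\le\frac k\kappa\,\overline{\mathcal R}(\Psi).$$

*The $N$pG.* Let player $n$ choose $j(n)=n\bmod k$, and let her err at every $y_i$ with $i\ne j(n)$. She ends at $\mathsf 1$ exactly when she falls to $o$ and is then sent to such a $y_i$. This has the stated probability, independently across players.

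Costs after time $2$ do not involve the population. Hence her optimal value at time $2$ is $1+\overline\delta_{\mathbf x}(e_j)$ if she is at $e_j$, and $0$ if she is at $o$. Let $h_j$ be the number of other players who choose $j$. Her optimal score is $\min_jf(h_j)$, where

$$f(h)=\rho\Big(I\cdot\Big(1+\frac{1+H}N\Big)\Big),$$

and $I\sim\mathrm{Bernoulli}(\kappa)$ and $H\sim\mathrm{Binomial}(h,\kappa)$ are independent.

Under her actual policy, her value at $e_{j(n)}$ is the optimal one, and her value at $o$ lies in $[0,1]$. Being at $o$ is a lower event of probability $\eta$, and $\phi(\eta)=0$ by left-continuity. By Lemma 3.1(c), her score is $f(h_{j(n)})$. The function $f$ is non-decreasing. The group sizes differ by at most one, so $h_{j(n)}=\min_jh_j$. Therefore $\mathcal R^n=0$. ∎

### 7.7. Proofs of Theorems 6.2 and 6.3

*Proof of Theorem 6.2.* Fix a rational $p$ with $0<p<\min(\eta,\kappa/2)$. Then $\phi(p)=0<\phi(1-2p)$. Take $q$ from Lemma A.1 with $\delta=1/2$, and put $c=p/q$.

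Let $G=(W,E)$ have no isolated vertices. The states are the edges, the vertices, the pairs $(e,y)$ with $y\in e$, and $o,\ast,\mathsf 0,\mathsf 1$.

- The initial law gives mass $p/|E|$ to each edge, $p$ to $o$, and $1-2p$ to $\ast$.
- At time $1$, a player at $e$ pays $1$ and selects $y\in e$. She moves to $y$, $(e,y)$ or $\mathsf 0$ with probabilities $p$, $p$ and $1-2p$. From $o$ she moves to a uniform vertex.
- At time $2$, action $0$ at a vertex leads to $\mathsf 0$, and action $1$ leads to $\mathsf 1$. At $(e,y)$ she pays $\xi(e,y)$ and moves to $\mathsf 0$.
- The terminal costs are $V(\mathsf 1,\xi)=1$ and $V(\ast,\xi)=\min\{1,(2\xi(\mathsf 1)/c-1)_+\}$.

*Policies of zero regret.* Fix a flow $\Psi$, and put $\ell_{e,y}=\xi_2(e,y)$ and $h=V(\ast,\xi_3)$. For $a,b\ge0$, let $f(a,b)$ be the risk of the lottery with outcomes $a,b,0$ and probabilities $p,p,1-2p$. By Lemma 3.1(b), $f$ is strictly increasing in each variable. With $\sigma$ and $w$ as in Section 7.4,

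$$v^\pi_1(e)=1+\sum_{y\in e}\sigma_e(y)f(w_y,\ell_{e,y}),\qquad v_1^\pi(o)=\rho_{\mathrm{unif}}(w)\in[0,1],\qquad v_1^\pi(\ast)=h.$$

The equalities $v_1^\pi(e)=v_1^*(e)$ for all $e$ are therefore equivalent to

$$\sigma_e(y)>0\ \Longrightarrow\ w_y=0\ \text{ and }\ \ell_{e,y}=\min_{z\in e}\ell_{e,z}.\tag{7.7}$$

We record three consequences of Lemma 3.1.

1. The event $E$ is upper under $\mathring\xi$. So $r_\Psi(\pi)=0$ implies (7.7).
2. If $h=0$, the event $E\cup\{o\}$ is upper and has probability $2p$. So $r_\Psi(\pi)=0$ implies $\rho_{\mathrm{unif}}(w)=v_1^*(o)=0$. Since $\phi$ is positive near $1$, this forces $w=0$.
3. If $h=1$, the event $\{o\}$ is lower and has probability $p$. So (7.7) implies $r_\Psi(\pi)=0$.

*Equilibrium limits.* Let $\Psi=\sum_i\theta_iM_\Psi(\pi^i)$ with all regrets zero. At each edge, the larger of the two masses $\ell_{e,y}$ is positive, so some $\pi^i$ selects the corresponding endpoint with positive probability. By (7.7), the two masses are equal. Hence the flow splits evenly at every edge. Also by (7.7), each $\pi^i$ errs only on an independent set, which it reaches only through $o$. Thus

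$$\xi_3(\mathsf 1)\le p\,\alpha(G)/|W|.\tag{7.8}$$

*The MFE.* Let $\Xi^*$ be the state flow of the policy with $\sigma=1/2$ and $w=0$. This policy has zero regret against its own flow, so that flow is an MFE. It never visits $\mathsf 1$. Conversely, apply the previous paragraph to an MFE and its induced policy. We get $\sigma=1/2$. As no vertex is isolated, (7.7) then gives $w=0$. So all MFEs have state flow $\Xi^*$.

*The reduction.* Suppose that $\alpha(G)\le|W|/(2q)$. By (7.8), every equilibrium limit has $\xi_3(\mathsf 1)\le c/2$, and so $h=0$. By consequence 2, no $\pi^i$ errs. Since the flow splits evenly, its state flow is $\Xi^*$. This is case (i).

Suppose that $G$ has color classes $S_1,\dots,S_q$. Transitions do not depend on the population, so the average of the flows of the policies $\pi^{S_i}$ is a flow. As in Lemma 7.3, it splits evenly at every edge, and $\xi_3(\mathsf 1)=p/q=c$. Hence $h=1$, and each $\pi^{S_i}$ satisfies (7.7). By consequence 3 and (4.2), this flow is an equilibrium limit. This is case (ii), and Lemma A.1 completes the proof. ∎

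*Proof of Theorem 6.3.* Take $\Gamma(G,p,1)$ with $0<p<\min(\eta,\kappa)$, so that $\phi(p)=0<\phi(1-p)$. By Lemma 7.2(a) and (b), $r(\pi)=0$ if and only if $s(\pi)=0$. By (4.2), the set of equilibrium limits is the convex hull of $\{M(\pi):s(\pi)=0\}$.

If $s(\pi)=0$, then $w\in[0,1]^W$ is supported on an independent set, and (7.5) reads $\mu^\pi_{T-1}(y,1)=p^mw_y/|W|$. Every indicator of an independent set occurs as such a $w$, through $\pi^S$. Hence the linear map

$$\Psi\mapsto\big(|W|\,p^{-m}\,\psi_{T-1}(y,1)\big)_{y\in W}$$

sends the set of equilibrium limits onto the stable set polytope of $G$, the convex hull of these indicators. Any semidefinite lift of the former set is therefore a lift of the latter.

By [LRS15, Corollary 1.2], there are graphs on $\nu$ vertices whose stable set polytopes require semidefinite lifts of size $2^{\Omega(\nu^{1/13})}$. The corresponding game has at most $\nu^2+3$ states. Take $\nu=\lfloor\sqrt{d-3}\rfloor$. ∎

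## Appendix A. A technical result on graph coloring

The following statement is known, and much stronger forms exist. We derive it from Petrank's theorem by the consistency graph of [FGL+96] and a graph product, as in [FK98].

**Lemma A.1.** *For every $\delta\in(0,1)$ there is an integer $q\ge2$ such that, given a graph $G=(W,E)$ without isolated vertices, it is NP-hard to distinguish "$G$ is $q$-colorable" from "$\alpha(G)\le\delta|W|/q$".*

*Proof.* By [Pet94] (see also [GS13]), for some $\epsilon>0$ it is NP-hard to distinguish 3-colorable graphs $H$ from those in which every 3-coloring leaves at least an $\epsilon$ fraction of the edges monochromatic.

Let the vertices of $G_1$ be the pairs consisting of an edge of $H$ and one of the six proper 3-colorings of its endpoints. Join two pairs if they give different colors to a common vertex. The six pairs over an edge form a clique, so no vertex is isolated.

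If $H$ has a proper 3-coloring, the six permutations of its colors partition $G_1$ into six independent sets. In the other case, an independent set of $G_1$ contains at most one pair over each edge, and it extends to a coloring of $H$ that is proper on those edges. So it contains at most a fraction $(1-\epsilon)/6$ of the vertices.

Choose $k$ with $(1-\epsilon)^k\le\delta$ and put $q=6^k$. Let $G$ consist of the $k$-tuples of vertices of $G_1$, two tuples being adjacent if they are adjacent in some coordinate. This graph has no isolated vertices. In the first case, the product coloring is proper and uses $q$ colors. In the second case, every coordinate projection of an independent set is independent, so $\alpha(G)/|W|\le((1-\epsilon)/6)^k\le\delta/q$. ∎
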